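\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gopt}{\gamma_{\rm opt}}

\title{\bf Nonquadratic $H_\infty$ Control within a Constant Factor of Optimal:\\
Measurement Feedback for Separable Costs of Power-Type Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With quadratic costs, measurement-feedback $H_\infty$ control reduces to two Riccati equations. With other convex costs, linear controllers can be far from optimal, and the optimal level can be NP-hard to approximate within any constant. We show that a near-optimal controller can nevertheless be run by solving two convex programs per time step. The plant is any finite-horizon, time-varying linear system. The costs are sums of convex functions of Euclidean norms, with growth between two powers larger than one. The level achieved is within a constant factor of the best level of any causal nonlinear controller, and the factor depends only on the growth exponents. For the $\ell_p$ gain, $1<p<\infty$, it is $2(p^*-1)^{5/2}$, where $p^*=\max\{p,p/(p-1)\}$. The controller takes the target level as a parameter; a self-tuning version needs only a positive lower bound on the optimum and loses a further factor of nine. For the $\ell_p$ gain of controllable and observable time-invariant plants with all states and inputs penalized, we obtain a time-invariant stabilizing controller over the infinite horizon. Without growth assumptions, which allows hard constraints, the loss is polylogarithmic on any prescribed range of disturbance costs.
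\end{abstract}

\section{Introduction and Related Works}

Quadratic $H_\infty$ theory solves both the full-information and the measurement-feedback problem \cite{DGKF}, and Arveson's distance formula gives the optimal level for time-varying plants \cite{Arveson,FF}. Hajar, Ghane and Hassibi \cite{HGH} asked how much of this tractability survives when the penalties are general convex functions. They replace completion of squares by a Bregman identity and obtain an explicit full-information controller whenever the costs satisfy a Riccati-like equation and a concavity condition. Related constructions cover regulation and tracking \cite{LQR,Tracking}. In their synthesis, the designer chooses two of the state, input and disturbance costs, and the equation supplies the third.

This leaves the problem in which all the costs are prescribed and only noisy measurements are available. Dynamic programming solves it on an infinite-dimensional information state \cite{JB}. Restricting to linear controllers makes some versions tractable \cite{DP,JKN}, but nonlinear controllers can do better \cite{Stoorvogel}. In robust optimization, guarantees against unrestricted policies include a square-root loss in the dimension for a class of multistage problems \cite{TWS} and a polylogarithmic loss for two-stage covering problems \cite{EFG}. A dimension-free guarantee faces an apparent obstacle: for $1<p<\infty$, $p\ne2$, the $\ell_p$ gain of a matrix is NP-hard to approximate within any constant \cite{BV}.

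We avoid this obstacle by never computing the optimal level. The controller keeps an estimate of the disturbance and a multiplier for the performance output, and records how much each of their components has been revised. If it performs badly, those revisions, given random signs, form a disturbance on which every causal controller performs badly.

Our results are the following.
\begin{itemize}
\item \textbf{A constant-factor controller.} For separable costs of power-type growth, one convex estimation problem and one convex planning problem per step achieve the optimal measurement-feedback level up to a factor independent of the plant, its dimensions and the horizon (Theorem~\ref{thm:main}).
\item \textbf{A solvability criterion.} For the same costs, a square-function version of Arveson's formula determines the optimal level up to that factor (Theorem~\ref{thm:main}).
\item \textbf{Self-tuning.} A positive lower bound on the optimal level is enough to run the controller (Theorem~\ref{thm:tune}).
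\item \textbf{Infinite horizon.} For the $\ell_p$ gain, under controllability, observability and nondegenerate weights, the controller can be made time-invariant, finite-dimensional and stabilizing (Theorem~\ref{thm:inf}).
\item \textbf{Arbitrary growth.} For general separable costs, the loss is polylogarithmic in the number of cost terms and the range of disturbance costs covered (Theorem~\ref{thm:hard}).
\end{itemize}
No dimension-free guarantee of this kind holds for linear controllers (Proposition~\ref{prop:lin}). Our controller optimizes online and is not in closed form. We assume throughout that its convex programs are solved exactly.

\paragraph*{Links to martingale inequalities and online learning.}
Coupling a worst-case estimator to a predictive controller goes back to certainty equivalence for dynamic games \cite{Whittle,BB}, which requires the global solution of an auxiliary maximization. We replace that maximization by a single convex step. The analysis uses Burkholder's function \cite{Burkholder} and pathwise martingale inequalities of the kind found in \cite{ABPST,BS}. Foster, Rakhlin and Sridharan \cite{FRS} introduced Burkholder functions as a device for designing online algorithms, generalizing the adaptive regularization of \cite{DHS}. Our criterion is a form of $R$-boundedness \cite{HNVW}. The new step is to run two adaptive regularizers, one on disturbances and one on multipliers, and to bound their interaction by the performance of an unknown optimal controller.

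\section{Preliminaries}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the entrywise $\ell_p$ norm, $f^*$ for the Fenchel conjugate and $\partial f$ for the subdifferential. For $1<p<\infty$, let $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. Also $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$.

Vectors are partitioned into blocks indexed by $i$. The \emph{square function} of a sequence $a=(a_k)$ of vectors has one entry per block:
\[
[a]_i=\Big(\sum_k|a_{k,i}|^2\Big)^{1/2}.
\]

\subsection{Quadratic $H_\infty$ Framework and Established Results}
Consider
\[
x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad y_k=C_kx_k+D_kw_k,\qquad x_1=0,\quad 1\le k\le T.
\]
A causal controller is any family of maps $u_k=\mathcal F_k(y_1,\dots,y_k)$. The performance output $z$ is any linear function of the trajectory; it may list weighted states, inputs and the terminal state. Stack the disturbances into a vector $w$, which may be restricted to a subspace $\mathcal W$. Subtracting the known effect of past inputs from each measurement does not change the information available. We may therefore work with
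\begin{equation}\label{eq:plant}
z=Gw+\sum_{t=1}^TF_tu_t,\qquad y_k=H_kw,\qquad w\in\mathcal W .
\end{equation}
No structure of $G,F_t,H_k$ will be used. For $1\le k\le T+1$, define
\[
\cN_k=\{w\in\mathcal W: H_tw=0\text{ for all }t<k\},\qquad
\cM_k=\{\eta: F_t^\top\eta=0\text{ for all }t\ge k\}.
\]
Disturbances in $\cN_k$ are invisible before time $k$. Functionals in $\cM_k$ cannot be influenced from time $k$ on. The spaces $\cN_k$ decrease, the spaces $\cM_k$ increase, and $\cM_{T+1}$ is the whole output space. We recall the quadratic solution for comparison.

\begin{theorem}[\cite{Arveson,FF}]\label{thm:arv}
The least Euclidean gain from $w$ to $z$ is attained by a linear controller and equals
$\max_k\max\{\ip{a}{Gb}:a\in\cM_k,\ b\in\cN_k,\ |a|,|b|\le1\}$.
\end{theorem}

\subsection{Martingale Inequalities}
Throughout, $\zeta_1,\zeta_2,\dots$ are independent uniform signs.

\begin{lemma}\label{lem:known}
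The following hold in any Euclidean space.
\begin{itemize}
\item \textbf{Burkholder's function} (\cite{Burkholder}; see also \cite[Sec.~1.1]{Banuelos}). For $1<p<\infty$,
\[
U(x,y)=p(1-1/p^*)^{p-1}\big(|y|-(p^*-1)|x|\big)(|x|+|y|)^{p-1}
\]
satisfies $U(x,y)\ge|y|^p-(p^*-1)^p|x|^p$. The map $t\mapsto U(x+ta,y+tb)$ is concave whenever $|b|\le|a|$.
\item \textbf{Khintchine--Kahane inequality} \cite{dlPG}. If $\sigma^2=\sum_k|c_k|^2$ and $p\ge1$, then
$(\E|\sum_k\zeta_kc_k|^p)^{1/p}\le(1\vee\sqrt{p-1})\,\sigma$.
\item \textbf{Maximal inequality} \cite{Pinelis}. For $t>0$,
$\Pr(\max_k|\sum_{j\le k}\zeta_jc_j|>t\sigma)\le2e^{-t^2/2}$.
\end{itemize}
\end{lemma}

\section{Measurement-Feedback $H_\infty$ Control with Nonquadratic Costs}

\subsection{Problem Setting}
A \emph{penalty} is an even, convex, lower semicontinuous function $\phi:\R\to[0,\infty]$ that vanishes at $0$, is finite near $0$ and is not identically zero. Its conjugate is again a penalty. We consider the \emph{separable} costs
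\[
L(z)=\sum_i\ell_i(|z_i|),\qquad S(w)=\sum_is_i(|w_i|),
\]
where each block has its own penalty. Then $L^*(\eta)=\sum_i\ell_i^*(|\eta_i|)$. We evaluate these costs on square functions in the same way.

Blocks of $z$ may be arbitrary linear images of states and inputs. Thus stage costs such as $q(x)=\sum_i\phi_i(|Q_ix|)$ are included. The subspace $\mathcal W$ gives the same freedom for the disturbance cost.

\begin{problem}\label{pb}
Given $\gamma>0$, find a causal controller such that
\begin{equation}\label{eq:level}
L(z/\gamma)\le S(w)\qquad\text{for all }w\in\mathcal W.
\end{equation}
\end{problem}

If one exists, we call $\gamma$ \emph{achievable}. Let $\gopt\in[0,\infty]$ be the infimum of the achievable levels.

\subsection{Assumptions}
For $\theta\ge2$, call a penalty \emph{$\theta$-regular} if
\[
\lambda^{\theta'}\phi(x)\le\phi(\lambda x)\le\lambda^{\theta}\phi(x)\qquad(\lambda\ge1,\ x\in\R).
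\]
This is what we mean by power-type growth. Conjugation exchanges the two inequalities, so $\phi^*$ is $\theta$-regular too.

\begin{assumption}\label{as}
All the penalties $\ell_i$ and $s_i$ are $\theta$-regular.
\end{assumption}

No relation between $L$ and $S$ is required. The \emph{$\ell_p$ case} is the one with scalar blocks, $L=\|\cdot\|_p^p$ and $S=\|\cdot\|_p^p$, where $1<p<\infty$. There, \eqref{eq:level} bounds the $\ell_p$ gain by $\gamma$.

\begin{remark}
A cost-ratio specification $L(z)\le\beta S(w)$, as in \cite{HGH}, is level $1$ for the pair $(L,\beta S)$. Under Assumption~\ref{as}, level $\kappa\ge1$ for this pair gives $L(z)\le\kappa^\theta\beta S(w)$. So our guarantees are dimension-free for cost ratios as well.
\end{remark}

\begin{remark}
The concavity condition of \cite{HGH} asks that $w\mapsto g(Ax+w)-\gamma^2s(w)$ be concave at every state $x$, for a strictly convex $g$. It is not necessary for solvability. Take $x_{k+1}=x_k+u_k+w_k$ with all costs quartic. The law $u_k=-w_k$ has gain $1$. The condition, however, would give $0\le g(x+h)+g(x-h)-2g(x)\le2\gamma^2h^4$ for all $x,h$, which forces $g$ to be affine. We impose no such condition.
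\end{remark}

\section{Main Results}

\subsection{The Controller}
We first attach adaptive regularizers to a penalty $\phi$. For any sequence of vectors $x_0=0,x_1,x_2,\dots$ (here not the state), put
\[
d_k=x_k-x_{k-1},\qquad \sigma_k=\Big(\sum_{j\le k}|d_j|^2\Big)^{1/2},\qquad m_k=\max_{j\le k}|x_j|.
\]
The regularizer $f_k$ depends on $x_1,\dots,x_{k-1}$ and has $f_k(0)=0$. For $\phi(x)=c|x|^p$ on a scalar block, we define it by
\begin{equation}\label{eq:ruleP}
f_k'(x)=c\,p^2(p^*)^{1-p}\operatorname{sign}(x)\big(|x|+(2-p)_+\sigma\big)(|x|+\sigma)^{p-2},\qquad
\sigma=\sqrt{\sigma_{k-1}^2+(x-x_{k-1})^2},
\end{equation}
for $x\ne0$. For a general $\theta$-regular $\phi$, set
\[
\bar\phi(r)=\int_0^r\frac{\phi(t)}t\,dt,\qquad \psi_1(r)=\bar\phi\Big(\frac r\theta\Big),\qquad
\psi_2(r)=\bar\phi\Big(\frac r{16\theta^2}\Big),\qquad \omega(r)=\frac{\psi_2'(r)}r,
\]
and use
\begin{equation}\label{eq:ruleG}
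f_k(x)=\int_0^{|x|}\big[\theta\psi_1'(t\vee m_{k-1})+2t\,\omega(t\vee m_{k-1}\vee\sigma_{k-1})\big]\,dt.
\end{equation}
We use \eqref{eq:ruleP} in the $\ell_p$ case and \eqref{eq:ruleG} otherwise. The associated constants are
\[
\begin{array}{l|ccc}
 &\alpha&\chi&\kappa=2\alpha^2\chi\\ \hline
\ell_p\text{ case}&p^*-1&\sqrt{p^*-1}&2(p^*-1)^{5/2}\\
\text{general case}&32\theta^2&4\theta&2^{13}\theta^5.
\end{array}
\]

The controller has a parameter $\Gamma>0$. It keeps an estimate $w^k$ of the whole disturbance and a multiplier $\eta^k$ for the whole output, with $w^0=0$ and $\eta^0=0$. Let $\Phi_k$ be the sum over blocks of the regularizers for $s_i$ along $w^1,\dots,w^{k-1}$. Let $\Psi_k$ be the sum of the regularizers for $\ell_i^*$ along $\eta^1,\dots,\eta^{k-1}$. At time $k$ it performs two steps.

\medskip\noindent\textbf{Estimate.} Choose
\begin{equation}\label{eq:E}
w^k\in\operatorname*{argmin}\big\{\Phi_k(v)-\Gamma^{-1}\ip{\eta^{k-1}}{Gv}:\ v\in\mathcal W,\ H_tv=y_t\text{ for }t\le k\big\}.
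\end{equation}
\textbf{Plan.} Solve
\begin{equation}\label{eq:C}
\min_{v_k,\dots,v_T}\Psi_k^*(z^k/\Gamma),\qquad z^k=Gw^k+\sum_{t<k}F_tu_t+\sum_{t\ge k}F_tv_t.
\end{equation}
Apply $u_k=v_k$, and take a multiplier $\eta^k\in\partial\Psi_k^*(z^k/\Gamma)\cap\cM_k$ at the optimum.

\medskip
By Lemma~\ref{lem:path} below, $\Phi_k$ and $\Psi_k$ are finite, nonnegative, convex and superlinear. The same is then true of $\Psi_k^*$. Both programs therefore have solutions, and the optimality condition for \eqref{eq:C} supplies $\eta^k$. Ties are broken by any fixed rule that returns zero as long as all measurements are zero.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Let $\rho\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:R}
\sum_{k=1}^{T+1}\ip{a_k}{Gb_k}\le\rho\,\big(L^*([a])+S([b])\big)
\qquad\text{for all }a_k\in\cM_k,\ b_k\in\cN_k .
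\end{equation}
Then
\[
\rho/\chi\le\gopt\le2\alpha^2\rho .
\]
For every positive $\Gamma\ge2\alpha^2\rho$, the controller \eqref{eq:E}--\eqref{eq:C} achieves level $\Gamma$. In particular, if any causal controller achieves level $\gamma$, then \eqref{eq:E}--\eqref{eq:C} with $\Gamma=\kappa\gamma$ achieves level $\kappa\gamma$.
\end{theorem}

For $L=S=|\cdot|^2$, condition \eqref{eq:R} decouples over $k$, and $\rho$ is the quantity in Theorem~\ref{thm:arv}. The regularizers \eqref{eq:ruleP} are then fixed quadratics, and $\kappa=2$. For other costs, \eqref{eq:R} tests all times jointly.

\subsection{Proof of the Main Theorem}
For a fixed differentiable convex $f$ with $f(0)=0$, the Bregman divergences telescope:
\[
\sum_{k=1}^K\ip{\nabla f(x_{k-1})}{d_k}+\sum_{k=1}^KD_f(x_k,x_{k-1})=f(x_K).
\]
The regularizers are designed to replace the second sum by the cost of the square function.

\begin{lemma}\label{lem:path}
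The functions \eqref{eq:ruleP} and \eqref{eq:ruleG} are finite, nonnegative, convex and superlinear. For every sequence $x_1,\dots,x_K$ and all $h_k\in\partial f_k(x_k)$, with $h_0=0$,
\begin{equation}\label{eq:path}
\sum_{k=1}^K\ip{h_{k-1}}{d_k}+\phi(\sigma_K/\alpha)\le\phi(|x_K|).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:path}.

\subsubsection{Necessity of \eqref{eq:R}}
Fix a controller that achieves $\gamma$, and let $a_k\in\cM_k$, $b_k\in\cN_k$. Apply the disturbance $w=\sum_k\zeta_kb_k$, and put $\eta=\sum_k\zeta_ka_k$.

Since $H_tb_k=0$ for $k>t$, the input $u_t$ depends only on $\zeta_1,\dots,\zeta_t$. On the other hand, $F_t^\top\eta=\sum_{k>t}\zeta_kF_t^\top a_k$. Hence $\E\ip{\eta}{F_tu_t}=0$ for every $t$. The Fenchel--Young inequality and \eqref{eq:level} give
\begin{equation}\label{eq:rand}
\sum_k\ip{a_k}{Gb_k}=\E\ip\eta z\le\E L^*(\gamma\eta)+\E S(w).
\end{equation}

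Let $\phi$ be $\theta$-regular, $Y=\sum_k\zeta_kc_k$, and $\sigma^2=\sum_k|c_k|^2$. Since $\phi(t\sigma)\le(t+t^\theta)\phi(\sigma)$ for $t\ge0$, Lemma~\ref{lem:known} yields
\[
\E\,\phi\Big(\frac{|Y|}{2\sqrt\theta}\Big)\le\Big(\frac1{2\sqrt\theta}+2^{-\theta}\Big)\phi(\sigma)\le\phi(\sigma).
\]
Apply \eqref{eq:rand} to $a_k/(2\sqrt\theta\,\gamma)$ and $b_k/(2\sqrt\theta)$, and use this bound on each block. The result is $\rho\le4\theta\gamma$. In the $\ell_p$ case the exponents are $p$ and $p'$, and their Khintchine constants have product $\sqrt{p^*-1}$. In both cases $\rho\le\chi\gamma$.

\subsubsection{Performance of the controller}
We include an additive slack for later use.

\begin{lemma}\label{lem:perf}
Let Assumption~\ref{as} hold. Suppose that, for some $\rho_0,\varepsilon\ge0$, inequality \eqref{eq:R} holds with right side $\rho_0(L^*([a])+S([b])+\varepsilon)$. If $\Gamma\ge2\alpha^2\rho_0$, then the controller satisfies
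\[
\Gamma^{-1}\ip\eta z\le L^*(\eta)+S(w)+\varepsilon\qquad\text{for all }w\in\mathcal W\text{ and all }\eta .
\]
\end{lemma}

\begin{proof}
Extend the controller's sequences by $w^{T+1}=w$, $z^{T+1}=z$ and $\eta^{T+1}=\eta$. Put $z^0=0$ and $\eta^{-1}=0$, and write $\Delta w^k=w^k-w^{k-1}$, $\Delta\eta^k=\eta^k-\eta^{k-1}$.

For $1\le k\le T+1$ we have $\eta^k\in\cM_k$. We also have $\Delta w^k\in\cN_k$, because $w^k$ and $w^{k-1}$ both reproduce the measurements before time $k$. The outputs $z^k$ and $z^{k-1}$ use the same inputs before time $k$, so
\begin{equation}\label{eq:i1}
\ip{\eta^k}{z^k-z^{k-1}}=\ip{\eta^k}{G\Delta w^k}.
\end{equation}
Optimality in \eqref{eq:E} gives $\xi^k\in\partial\Phi_k(w^k)$ with $\xi^k-\Gamma^{-1}G^\top\eta^{k-1}$ orthogonal to $\cN_{k+1}$. With $\xi^0=0$, it follows that
\begin{equation}\label{eq:i2}
\ip{\xi^{k-1}}{\Delta w^k}=\Gamma^{-1}\ip{\eta^{k-2}}{G\Delta w^k},\qquad 1\le k\le T+1.
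\end{equation}
Telescoping $\ip{\eta^k}{z^k}$ and using \eqref{eq:i1}--\eqref{eq:i2}, we obtain
\begin{equation}\label{eq:id}
\frac{\ip\eta z}\Gamma=\sum_{k=1}^{T+1}\ip{z^{k-1}/\Gamma}{\Delta\eta^k}
+\sum_{k=1}^{T+1}\ip{\xi^{k-1}}{\Delta w^k}
+\frac1\Gamma\sum_{k=1}^{T+1}\ip{\eta^k-\eta^{k-2}}{G\Delta w^k}.
\end{equation}

By conjugacy, $z^k/\Gamma\in\partial\Psi_k(\eta^k)$ for $1\le k\le T$. Lemma~\ref{lem:path}, applied to each block, bounds the first two sums by
\[
L^*(\eta)-L^*([\Delta\eta]/\alpha)\qquad\text{and}\qquad S(w)-S([\Delta w]/\alpha).
\]
For the third, take $a_k=(\eta^k-\eta^{k-2})/(2\alpha)\in\cM_k$ and $b_k=\Delta w^k/\alpha\in\cN_k$. The triangle inequality gives $[a]\le[\Delta\eta]/\alpha$ entrywise. The last term of \eqref{eq:id} is therefore
\[
\frac{2\alpha^2}{\Gamma}\sum_k\ip{a_k}{Gb_k}\le L^*([\Delta\eta]/\alpha)+S([\Delta w]/\alpha)+\varepsilon .
\]
Adding the three bounds cancels the square functions.
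\end{proof}

Take $\rho_0=\rho$ and $\varepsilon=0$, and maximize $\ip\eta{z/\Gamma}-L^*(\eta)$ over $\eta$. This gives $L(z/\Gamma)\le S(w)$ and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion on the Controller Synthesis}

Theorem~\ref{thm:main} uses a known achievable level, a finite horizon and power-type growth. We address these in turn.

\subsection{Designing without the optimal level}
Searching for $\gopt$ offline is intractable in general. The controller can instead test its current guess against the observed data, and double the guess only when the data refute it.

\begin{theorem}\label{thm:tune}
Let Assumption~\ref{as} hold, and fix $\gamma_0>0$. There is a controller, constructed from the plant, the costs and $\gamma_0$ alone, that achieves level $9\kappa\gamma$ for every achievable $\gamma\ge\gamma_0$. It solves at most $4T+3\log_2(2\gamma/\gamma_0)$ convex programs in total.
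\end{theorem}

The construction and proof are in Appendix~\ref{app:tune}. If $\gamma_0\le\gopt<\infty$, letting $\gamma\downarrow\gopt$ gives level $9\kappa\gopt$.

\subsection{Designing over the infinite horizon}
Consider the time-invariant plant
\begin{equation}\label{eq:lti}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad z_k=(Qx_k,Ru_k),\qquad k\ge0,
\end{equation}
with $x_k\in\R^n$. Gains are measured from $(w,v)$ to $z$, starting from rest. Since $\kappa$ does not depend on the horizon, we can average finite-horizon controllers over windows of any length.

\begin{theorem}\label{thm:inf}
Let $1<p<\infty$. Suppose $(A,B)$ is controllable, $(C,A)$ is observable, and $Q,R$ have full column rank. Suppose some causal controller has infinite-horizon $\ell_p$ gain at most $\gamma$. Then, for every $\varepsilon>0$, there is a time-invariant, finite-dimensional, stabilizing controller with gain at most
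\[
(1+\varepsilon)\,2(p^*-1)^{5/2}\,\gamma .
\]
At each step it solves a fixed number of programs \eqref{eq:E}--\eqref{eq:C}, whose number and size depend on the plant, $p$ and $\varepsilon$. The same holds with full information, where $y_k=w_k$ and $v$ is absent.
\end{theorem}

The proof is in Appendix~\ref{app:inf}.

\subsection{Designing with arbitrary penalties}
Hard limits, absolute values and exponentials violate Assumption~\ref{as}. On a bounded range of values, however, every penalty is comparable to a regular one, and $\theta$ is only logarithmic in the range.

\begin{theorem}\label{thm:hard}
Let $\ell_i,s_i$ be arbitrary penalties, and let $N$ be the total number of blocks of $z$ and $w$. Fix $0<\varepsilon\le M$ and put $\theta=2+\ln(NM/\varepsilon)$. If $\gamma$ is achievable, then \eqref{eq:E}--\eqref{eq:C}, with the modified penalties and scaling of Appendix~\ref{app:hard}, guarantees
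\[
L\Big(\frac z{C_0\theta^5\gamma}\Big)\le\max\{S(w),\varepsilon\}\qquad\text{whenever }S(w)\le M.
\]
Here $C_0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\section{Applications}

\subsection{Control of the $\ell_p$ gain}
The factor $\kappa$ is below $12$ for $p=3$ and below $32$ for $p=4$. Theorem~\ref{thm:tune} is consistent with the hardness result of \cite{BV}, because running a controller does not reveal its worst-case gain. The next proposition shows that nonlinearity is essential.

\begin{proposition}\label{prop:lin}
For $2<p<\infty$ and every $d$, there is a one-step full-information problem with $w\in\R^d$ and $z\in\R^{2d}$ in which every linear controller has $\ell_p$ gain at least $c\,p^{-1/2}d^{1/2-1/p}\gopt$. Here $c>0$ is absolute.
\end{proposition}

\begin{proof}
By Kashin's theorem \cite{Kashin}, there is a $d\times2d$ matrix $V$ with orthonormal rows and $\|V^\top b\|_1\ge c_1\sqrt d\,|b|$ for all $b$, with $c_1>0$ absolute. By duality, every $b$ equals $Vz$ for some $z$ with $\|z\|_\infty\le|b|/(c_1\sqrt d)$.

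For an orthogonal matrix $O$, let $y=w$ and $z=V^\top Ow+(I-V^\top V)u$. The controller can produce any $z$ with $Vz=Ow$. Since $|w|\le d^{1/2-1/p}\|w\|_p$, we get $\gopt\le2/c_1$.

A linear controller gives $z=Zw$ with $VZ=O$. If $V_i$ are the columns of $V$, then
\[
d=\operatorname{tr}(ZO^\top V)\le\|Z\|_{p\to p}\sum_{i=1}^{2d}\|O^\top V_i\|_p .
\]
Each $|V_i|\le1$, and a uniform unit vector in $\R^d$ has expected $\ell_p$ norm at most $c_2\sqrt p\,d^{1/p-1/2}$. So some $O$ makes the sum at most $2c_2\sqrt p\,d^{1/p+1/2}$. The claim follows.
\end{proof}

\subsection{Mixed costs, input limits and safety envelopes}
Theorem~\ref{thm:main} allows independent choices of all three costs. For example,
\[
q(x)=|x|^2+|Qx|^4,\qquad r(u)=\|u\|_{4/3}^{4/3},\qquad s(w)=\|w\|_{4/3}^{4/3}+|w|^4
\]
are covered with $\theta=4$, for any actuation and sensing pattern.

The input-limit, safety-envelope and exponential penalties of \cite{HGH}, applied blockwise, fall under Theorem~\ref{thm:hard}. Hard limits in $L$ are then respected after enlargement by the factor $C_0\theta^5\gamma$. The original limits are respected if the problem is solvable with enough margin that this factor is at most one.

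\section{Conclusion}
For separable convex costs of power-type growth, two convex programs per step solve measurement-feedback $H_\infty$ control up to a constant factor. The constants are worst-case bounds, and we do not claim they are sharp. It remains open whether a tractable controller can approach the optimum arbitrarily closely, and whether the logarithms in Theorem~\ref{thm:hard} are needed.

\appendix

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

\paragraph*{(i) Power penalties.}
We may take $c=1$. For $x\in\R$ and $\sigma\ge0$, let $W(x,\sigma)=-(p^*-1)^{-p}U(x,\sigma)$. Lemma~\ref{lem:known} gives
\[
W(x,\sigma)\le|x|^p-(\sigma/\alpha)^p .
\]
Differentiation shows that the right side of \eqref{eq:ruleP} is $\partial_xW(x,\sigma)$.

To prove convexity, put $b=(2-p)_+$ and $g(r,\sigma)=(r+b\sigma)(r+\sigma)^{p-2}$ for $r>0$. Then
\[
g_r-g_\sigma=(1-b)(r+\sigma)^{p-2},\qquad
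g_\sigma=(r+\sigma)^{p-3}\cdot\begin{cases}b(1-b)\sigma,&p<2,\\(p-2)r,&p\ge2.\end{cases}
\]
Thus $g_r\ge g_\sigma\ge0$. The quantity $\sigma$ in \eqref{eq:ruleP} is $1$-Lipschitz in $x$, so $f_k'$ is nondecreasing on each half-line. It also has the sign of $x$ and grows like $|x|^{p-1}$. Hence $f_k$ is convex, nonnegative and superlinear.

Now apply Lemma~\ref{lem:known} with second argument $(d_1,\dots,d_k,td_{k+1})$. It shows that
\[
t\mapsto W\Big(x_k+td_{k+1},\sqrt{\sigma_k^2+t^2d_{k+1}^2}\Big)
\]
is convex. If $\sigma_k>0$, the second argument changes by $O(t^2)$. The right derivative at $0$ then equals the directional derivative of $f_k$ at $x_k$ along $d_{k+1}$, which is at least $h_kd_{k+1}$. If $\sigma_k=0$, the right derivative and $h_k$ both vanish. In either case,
\[
W(x_{k+1},\sigma_{k+1})-W(x_k,\sigma_k)\ge h_kd_{k+1}.
\]
Summing over $k$ proves \eqref{eq:path}.

\paragraph*{(ii) Regular penalties.}
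The function $\bar\phi(r)=\int_0^1\phi(tr)\,dt/t$ is convex, continuously differentiable and $\theta$-regular, with $\bar\phi'(0)=0$. Since $\phi(t)/t$ is nondecreasing, $\phi(r/2)\le\bar\phi(r)\le\phi(r)$. Regularity also gives
\begin{equation}\label{eq:elas}
\theta'\psi_j(r)\le r\psi_j'(r)\le\theta\psi_j(r),\qquad j=1,2 .
\end{equation}
The integrand of \eqref{eq:ruleG} is continuous, nonnegative, nondecreasing and unbounded. This proves the stated properties of $f_k$.

Initial zeros of the sequence contribute nothing to \eqref{eq:path}, so assume $x_1\ne0$. Put $r_k=m_k\vee\sigma_{k-1}$ and $\omega_k=\omega(r_k)$, with $r_0=r_1$. The sequence $r_k$ is positive and nondecreasing. Every subgradient has the form
\[
h_k=\theta\psi_1'(m_k)\varsigma_k+2\omega_kx_k,\qquad |\varsigma_k|\le1,\quad\ip{\varsigma_k}{x_k}=|x_k|.
\]
Write $m=m_K$, $\sigma=\sigma_K$ and $\bar r=m\vee\sigma$. We bound the two parts of $h_k$ separately, following the pathwise method of \cite{ABPST,BS}.

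\emph{First part.} Let $Z_k=\psi_1(m_k)+\psi_1'(m_k)(|x_k|-m_k)$. Then
\[
Z_k-Z_{k-1}\ge\psi_1'(m_{k-1})(|x_k|-|x_{k-1}|)\ge\psi_1'(m_{k-1})\ip{\varsigma_{k-1}}{d_k}.
\]
The first inequality is an equality if $m_k=m_{k-1}$. Otherwise $|x_k|=m_k$, and it follows from convexity. By \eqref{eq:elas} and convexity,
\[
\theta Z_K+\psi_1(m)\le\psi_1(m)+\psi_1'(m)(\theta|x_K|-m)\le\psi_1(\theta|x_K|).
\]
Therefore
\begin{equation}\label{eq:doob}
\sum_k\theta\psi_1'(m_{k-1})\ip{\varsigma_{k-1}}{d_k}+\psi_1(m)\le\phi(|x_K|).
\end{equation}

\emph{Second part.} We use the identity
\begin{equation}\label{eq:ito}
2\omega_{k-1}\ip{x_{k-1}}{d_k}=\omega_k|x_k|^2-\omega_{k-1}|x_{k-1}|^2-\omega_k|d_k|^2
+(\omega_{k-1}-\omega_k)\ip{x_{k-1}}{2x_k-x_{k-1}}.
\end{equation}
The first two terms on the right telescope to at most $m\psi_2'(\bar r)$.

Put $\mu_k=\min\{m,r_k\}$. The last inner product in \eqref{eq:ito} has absolute value at most $3\mu_{k-1}\mu_k$, and
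\[
|\omega_{k-1}-\omega_k|\le\frac{\psi_2'(r_k)-\psi_2'(r_{k-1})}{r_k}+\psi_2'(\bar r)\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big).
\]
We have $\mu_{k-1}\mu_k\le mr_k$. We also have
\[
\mu_{k-1}\mu_k\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big)\le\int_{r_{k-1}}^{r_k}\min\{1,m^2/t^2\}\,dt.
\]
This is an equality unless $r_{k-1}<m<r_k$, when the right side is larger by $(m-r_{k-1})(1-m/r_k)$. The integral over $(0,\infty)$ is $2m$. Hence the last terms of \eqref{eq:ito} sum to at most $9m\psi_2'(\bar r)$.

For the remaining term, we claim that
\[
\omega_k|d_k|^2\ge2\psi_2((\sigma_k-3m)_+)-2\psi_2((\sigma_{k-1}-3m)_+).
\]
Note that $\sigma_k\le\sigma_{k-1}+2m$. If $\sigma_{k-1}<m$, the right side vanishes. Otherwise $r_k=\sigma_{k-1}$, the left side is at least $2\psi_2'(\sigma_{k-1})(\sigma_k-\sigma_{k-1})$, and monotonicity of $\psi_2'$ proves the claim. Summing and using convexity gives $\sum_k\omega_k|d_k|^2\ge2\psi_2(\sigma)-6m\psi_2'(\bar r)$.

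Together these bounds yield
\begin{equation}\label{eq:davis}
\sum_k2\omega_{k-1}\ip{x_{k-1}}{d_k}+\psi_2(\sigma)\le16m\psi_2'(\bar r)-\psi_2(\sigma)\le\psi_1(m).
\end{equation}
The last inequality follows from \eqref{eq:elas}. If $\sigma\ge16\theta m$, the middle expression is nonpositive. Otherwise it is at most $16m\psi_2'(16\theta m)\le\psi_2(16\theta m)=\psi_1(m)$.

Finally, add \eqref{eq:doob} and \eqref{eq:davis}, and use $\psi_2(\sigma)\ge\phi(\sigma/(32\theta^2))$. \qed

\section{Proof of Theorem~\ref{thm:tune}}\label{app:tune}

Convexity gives, for $\lambda,\lambda'>0$,
\begin{equation}\label{eq:sub}
L\Big(\frac{z+z'}{\lambda+\lambda'}\Big)\le L(z/\lambda)\vee L(z'/\lambda').
\end{equation}
Let $\bar w^k$ minimize $S$ among the disturbances consistent with $y_1,\dots,y_k$, with $\bar w^0=0$. The numbers $c_k=S(\bar w^k)$ are nondecreasing and at most $S(w)$.

The controller works in phases, each with a guess $g$. Initially $g=\gamma_0$. A phase that starts at time $j$ has a nominal input sequence $\bar u$ extending the inputs already applied. The output $\bar z$ generated by $(\bar w^{j-1},\bar u)$ satisfies
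\begin{equation}\label{eq:inv}
L\big(\bar z/(2\kappa g)\big)\le c_{j-1}.
\end{equation}
For $j=1$, take $\bar u=0$.

During the phase, run \eqref{eq:E}--\eqref{eq:C} with $\Gamma=\kappa g$ on the disturbance $(w-\bar w^{j-1})/2$. Its measurements can be computed from $y$ and vanish before time $j$. So its inputs $u'_t$ vanish before time $j$ as well. At time $k$, propose $u_k=\bar u_k+2u_k'$. Then use one convex program to test whether some choice of the later inputs gives, under the disturbance $\bar w^k$, an output $z''$ with
\[
L\big(z''/(4\kappa g)\big)\le c_k .
\]
If so, apply $u_k$ and store that input sequence. If not, discard the proposal, double $g$, and start a new phase at time $k$ with the sequence stored at time $k-1$ (zero if $k=1$). Since $g$ has at least doubled since that sequence was stored, \eqref{eq:inv} holds.

Suppose $g\ge\gamma$. Continuing the phase to the end under $\bar w^k$, without further tests, would produce $\bar z+2z'$. By Theorem~\ref{thm:main},
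\[
L\big(z'/(\kappa g)\big)\le S\big((\bar w^k-\bar w^{j-1})/2\big)\le c_k .
\]
By \eqref{eq:sub} and \eqref{eq:inv}, the test passes. Hence $g<2\gamma$ throughout. Each time step uses four programs, and each doubling uses three more. This gives the stated count.

The true output is $z''+2Gb$, where $z''$ comes from the test passed at time $T$ and $b=(w-\bar w^T)/2\in\cN_{T+1}$. Any controller responds identically to $b$ and $-b$. Applying \eqref{eq:level} to both and using convexity gives $L(Gb/\gamma)\le S(b)\le S(w)$. By \eqref{eq:sub}, the controller achieves level $8\kappa\gamma+2\gamma\le9\kappa\gamma$. \qed

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

Choose $K_c,K_o$ such that $A+BK_c$ and $A-K_oC$ are nilpotent. Below, $c$ denotes constants that depend only on $p$, the plant and these matrices. Fix an integer $J\ge2$ and put $T=J^2+J+2n$.

\paragraph*{(i) A finite-horizon problem.}
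Consider \eqref{eq:lti} on the times $0,\dots,T-1$. Let the disturbances act only before time $J^2$, and prescribe $u_k=K_cx_k$ on the last $n$ steps, so that $x_T=0$. This problem has the form \eqref{eq:plant}. We show that level $(1+c/J)\gamma$ is achievable for it.

Let $(x,u,z)$ be the trajectory of the given infinite-horizon controller. By observability, the state is known at time $k_0=J^2+n$, so this trajectory can be simulated from then on. Put $\mu_k=\min\{1,(k_0+J-k)/J\}_+$ and apply
\[
u'_k=\mu_ku_k+K_c(x'_k-\mu_kx_k),
\]
where $x'$ is the resulting state. This agrees with $u_k$ up to time $k_0$, and with the prescribed law on the last $n$ steps. The difference $\delta_k=x_k'-\mu_kx_k$ vanishes up to time $k_0$ and then satisfies
\[
\delta_{k+1}=(A+BK_c)\delta_k+(\mu_k-\mu_{k+1})x_{k+1}.
\]
As $Q$ has full column rank, $\|\delta\|_p\le c\|z\|_p/J$. The new output is $\mu_kz_k+(Q\delta_k,RK_c\delta_k)$, which proves the claim. Theorem~\ref{thm:main} now supplies a controller $\mathcal K$ for this problem with gain at most $\kappa(1+c/J)\gamma$.

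\paragraph*{(ii) Splitting the measurements.}
Run the observer
\[
\hat x_{k+1}=A\hat x_k+Bu_k+K_o\nu_k,\qquad \nu_k=y_k-C\hat x_k.
\]
The innovations $\nu$ and the error $\tilde x=x-\hat x$ do not depend on $u$, and $\|\tilde x\|_p\le c\|(w,v)\|_p$. Set all signals to zero at negative times. For $a\in\mathbb Z$, define the window
\[
\lambda_k^a=\min\{1,(k-a)/J,(J^2-k+a)/J\}_+,\qquad\text{so that}\qquad\sum_a\lambda_k^a=\Lambda:=J^2-J.
\]
Start a copy of $\mathcal K$ at each time $a$. Denote its inputs by $u^a$, and feed it the measurements $y^a$ defined by
\[
\hat x^a_a=0,\qquad\hat x^a_{k+1}=A\hat x^a_k+Bu^a_k+K_o\lambda_k^a\nu_k,\qquad y_k^a=C\hat x_k^a+\lambda_k^a\nu_k .
\]
On its last $n$ steps it uses $u^a_k=K_c\hat x^a_k$. Then $x_k^a=\hat x_k^a+\lambda_k^a\tilde x_k$ is a trajectory of the finite-horizon problem, with measurements $y^a$ and disturbances
\[
w_k^a=\lambda_k^aw_k+(\lambda_{k+1}^a-\lambda_k^a)\tilde x_{k+1},\qquad v_k^a=\lambda_k^av_k .
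\]
Let $z^a$ be its output. Extend each copy by zero outside its $T$ steps.

\paragraph*{(iii) Averaging.}
Apply
\begin{equation}\label{eq:avg}
u_k=K_c\hat x_k+\Lambda^{-1}\sum_a(u_k^a-K_c\hat x_k^a).
\end{equation}
Starting from rest, induction gives $\hat x=\Lambda^{-1}\sum_a\hat x^a$ and $u=\Lambda^{-1}\sum_au^a$. Hence $z=\Lambda^{-1}\sum_az^a$. At most $T$ copies are active at any time. The inequalities of H\"older and Minkowski therefore give
\[
\|z\|_p\le\frac{T^{1-1/p}}\Lambda\Big(\sum_a\|z^a\|_p^p\Big)^{1/p}
\le\frac T\Lambda\,\kappa\Big(1+\frac cJ\Big)\gamma\Big(\|(w,v)\|_p+\frac{\|\tilde x\|_p}J\Big).
\]
Since $T/\Lambda\to1$, a large $J$ gives the stated gain.

The sum in \eqref{eq:avg} is a fixed function of the last $T$ innovations. Thus the controller is time-invariant and finite-dimensional. This function is bounded by a constant times the norm of its argument. Indeed, $(\hat x^a,y^a)$ is itself a trajectory under $\mathcal K$, with disturbance $(K_o\lambda^a\nu,\lambda^a\nu)$, and $Q,R$ have full column rank. By nilpotency, every undisturbed closed-loop trajectory is bounded by a constant times its initial state and reaches zero in a fixed number of steps. This proves stability.

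With full information, the same proof applies with $\hat x=x$, $\tilde x=0$, $\nu=w$, $K_o=I$ and $y^a=\lambda^aw$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph*{(i) Modified penalties.}
Put $\delta=\varepsilon/N$. For a penalty $\phi$ and $t>0$, define
\[
f(t)=\max\{x:\phi(x)\le\min\{t,M\}\},\qquad X=f(M),\qquad g(t)=f(t)^{1-2/\theta}X^{2/\theta}(t/M)^{1/\theta}.
\]
The function $f$ is positive, concave and nondecreasing. The function $g$ is a weighted geometric mean of $f$, a linear function and a constant, so it is concave. For $\lambda\ge1$ it satisfies
\[
\lambda^{1/\theta}g(t)\le g(\lambda t)\le\lambda^{1-1/\theta}g(t).
\]
Hence $\hat\phi=g^{-1}$, extended evenly, is a $\theta$-regular penalty.

For $t\in[\delta,M]$ we have $1\le X/f(t)\le M/t\le e^\theta$. It follows that $1/e\le g(t)/f(t)\le e$ there. Consequently
\begin{equation}\label{eq:cmp}
\hat\phi(x/e)\le\phi(x)+\delta,\qquad\phi(x/e)\le\hat\phi(x)+\delta\qquad(0\le x\le X).
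\end{equation}
For $x\ge X$, we have $\hat\phi(x)=M(x/X)^\theta$. Apply this construction to every $s_i$ and $\ell_i^*$, obtaining costs $\hat S$ and $\hat L^*$.

\paragraph*{(ii) A stopped disturbance.}
Let $\Lambda=1+\sqrt{2\ln(4N)}$. We claim that, for $a_k\in\cM_k$ and $b_k\in\cN_k$,
\begin{equation}\label{eq:stop}
\sum_k\ip{a_k}{Gb_k}\le2\gamma\Lambda^2\big(L^*([a])+S([b])\big).
\end{equation}
By changing signs of the $a_k$, we may assume that every term on the left is nonnegative.

Let $\tau$ be the first $k$ at which a block of $\sum_{j\le k}\zeta_ja_j$ or $\sum_{j\le k}\zeta_jb_j$ has norm larger than $\Lambda-1$ times the corresponding entry of $[a]$ or $[b]$. By Lemma~\ref{lem:known} and a union bound, $\Pr(\tau=\infty)\ge1/2$. Set
\[
\eta=\Lambda^{-1}\sum_{k\le\tau}\zeta_ka_k,\qquad w=\Lambda^{-1}\sum_{k\le\tau}\zeta_kb_k .
\]
Their block norms are bounded by $[a]$ and $[b]$. The variables $\zeta_k1_{\tau\ge k}$ are martingale differences. The calculation leading to \eqref{eq:rand} therefore gives
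\[
\Lambda^{-2}\sum_k\Pr(\tau\ge k)\ip{a_k}{Gb_k}=\E\ip\eta z\le\gamma\,\E\big(L^*(\eta)+S(w)\big),
\]
which proves \eqref{eq:stop}.

\paragraph*{(iii) Transfer to the modified costs.}
We next show that
\[
\sum_k\ip{a_k}{Gb_k}\le2e^2\gamma\Lambda^2\big(\hat L^*(e[a])+\hat S(e[b])+\varepsilon\big).
\]
Let $\lambda$ be the largest ratio of an entry of $[a]$ or $[b]$ to the number $X$ of its penalty. If $\lambda\le1$, apply \eqref{eq:stop} to $(a/e,b/e)$ and use \eqref{eq:cmp}. If $\lambda>1$, apply \eqref{eq:stop} to $(a/\lambda,b/\lambda)$. This bounds the left side by $2\gamma\Lambda^2\lambda^2NM$. The entry attaining $\lambda$ contributes $M(e\lambda)^\theta\ge\lambda^2NM$ to the bracket on the right, so the inequality holds again.

After rescaling by $e$, the hypothesis of Lemma~\ref{lem:perf} holds for the modified costs with $\rho_0=2e^4\gamma\Lambda^2$.

\paragraph*{(iv) The controller.}
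Run \eqref{eq:E}--\eqref{eq:C} for the modified costs, with $\alpha=32\theta^2$ and $\Gamma=2\alpha^2\rho_0$, on the measurements $y/e$. Multiply its inputs by $e$. If $L^*(\eta)\le M$ and $S(w)\le M$, then Lemma~\ref{lem:perf} and \eqref{eq:cmp} give
\[
\frac{\ip\eta z}{e^2\Gamma}\le\hat L^*(\eta/e)+\hat S(w/e)+\varepsilon\le L^*(\eta)+S(w)+2\varepsilon .
\]
Put $c=\max\{S(w),\varepsilon\}\le M$ and $z'=z/(4e^2\Gamma)$. Then $\ip\eta{z'}\le c$ whenever $L^*(\eta)\le c$. If $c<L^*(\eta)<\infty$, apply this to $c\eta/L^*(\eta)$ to get $\ip\eta{z'}\le L^*(\eta)$. Thus
\[
L(z')=\sup_\eta\big(\ip\eta{z'}-L^*(\eta)\big)\le c.
\]
Finally, $\Lambda^2=O(\theta)$, so $4e^2\Gamma\le C_0\theta^5\gamma$ for an absolute constant $C_0$. \qed

\end{document}
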